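# Lower Bounds for Thrifty Voting by Elementary Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandal, Procaccia, Shah, and Woodruff proved that a voting rule with distortion $d$ over $m$ alternatives needs $\Omega(m/d^2)$ bits per voter under deterministic elicitation, and $\Omega(m/d^3)$ bits under randomized elicitation. Their proof rests on the optimal lower bound for multi-party set-disjointness. We give a short, direct proof that uses only basic properties of entropy and Jensen's inequality. Both bounds follow from one inequality, evaluated at two values of a parameter. With no extra work, the deterministic bound comes out in its stronger known form, $\Omega(m/d)$.

## 1 Introduction

A ballot conveys only part of what a voter thinks, and the missing information can lead to a poor collective decision. When voters have cardinal utilities, this loss is measured by *distortion* [1], which compares the best attainable social welfare with the welfare that a voting rule delivers in the worst case.

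Mandal et al. [2] let the designer choose the ballot as well as the way ballots are aggregated, and charge only for the number of bits on the ballot. Their main theorem [2, Theorem 6] says that low distortion requires long ballots, however they are designed. Its proof has three layers. A voting rule is converted into a protocol for a fixed-size version of multi-party set-disjointness. That protocol is converted into one for the usual version. Finally, the lower bound of Gronemeier [3] and Jayram [4] is invoked.

Most of the difficulty lies in the last layer, which must handle arbitrary interaction among the players. Voters in this model do not interact, which suggests the following question:

*Can the lower bounds be read off directly from one random election?*

### 1.1 Our Results

We show that they can. Theorem 1 states that distortion $d$ requires $\Omega(m/d)$ bits per voter with deterministic elicitation and $\Omega(m/d^3)$ bits with randomized elicitation. As in [2], aggregation may be randomized and communication is measured in expectation. The first bound holds for all $d<m$, and the second whenever $d/m$ is bounded away from $1$. Neither restriction can be dropped.

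The proof hides a popular alternative in a random profile and studies the probability $p$ that the rule gives to it. Low distortion forces $p$ to be large, while short ballots force $\mathbb{E}[2^{-\lambda p}]$ to be large for every $\lambda\ge 0$. Taking $\lambda=1$ gives the randomized bound, and taking $\lambda=\Theta(d^2)$ gives the deterministic one. No communication lower bound is invoked, no protocol is constructed, and the rule is run only once.

### 1.2 Related Work

The bounds themselves are known. Mandal, Shah, and Woodruff [5] improved the deterministic bound of [2] through a new multi-party communication lower bound. They showed that $m/d$ and $m/d^3$ are the right answers up to logarithmic factors.

The closest simplification we know of is due to Kamath, Price, and Woodruff [6]. They give a simpler proof for a variant of set-disjointness in which the common element lies in only a constant fraction of the sets, and their bound covers both constant and exponentially small error. Our instance has the same feature, and our two values of $\lambda$ parallel their two regimes. Their argument uses a direct-sum theorem for information cost, a simulation by "clean" protocols, the selection of many players who may never look at their input bits, and error amplification. A reduction to voting would come on top of these steps. Here the direct-sum step shrinks to the two-line calculation in Lemma 2, and the other steps disappear.

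Our ingredients have a longer history. The random sets are a multi-party form of Razborov's hard distribution [7]. Splitting information over independent coordinates follows Bar-Yossef, Jayram, Kumar, and Sivakumar [8, 9], who also exploited the absence of interaction to obtain an optimal bound for simultaneous set-disjointness [8]. Our use of Jensen's inequality is the standard change of measure behind the Donsker–Varadhan formula [10]. Bhaskar, Kumar, and Pyne [11] also compare elections with and without a planted alternative through relative entropy, in a model that counts value queries. Our contribution is to combine these ideas into a single inequality that gives both voting bounds.

## 2 Model

We use the model of [2]. Write $[k]=\{1,\dots,k\}$, and take logarithms to base 2.

**Valuations:** Let $A$ be a set of $m$ alternatives. Each voter $i$ has a valuation $v_i:A\to\mathbb{R}_{\ge0}$ whose values sum to $1$. The social welfare of $b\in A$ is $\mathrm{sw}(b)=\sum_i v_i(b)$.

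**Voting rule:** A *query* $q$ maps valuations to a finite set of responses $[k(q)]$. A rule $f$ draws a query $q$ from a distribution $\Pi_f$, its *elicitation rule*, and receives the responses $\rho_i=q(v_i)$. Its *aggregation rule* then returns a distribution $\Gamma_f(q,\vec\rho)$ over $A$, from which the winner $\hat a$ is drawn. Elicitation is *deterministic* if $\Pi_f$ is a point mass. The communication complexity and distortion of $f$ are

$$
\mathrm{C}(f)=\mathbb{E}_{q\sim\Pi_f}[\log k(q)],
\qquad
\mathrm{dist}(f)=\sup\frac{\max_{b\in A}\mathrm{sw}(b)}{\mathbb{E}[\mathrm{sw}(\hat a)]},
$$

where the supremum is over all electorates and their valuations. Section 3.3 also treats a prescribed number of voters.

**Entropy:** We write $H$ for entropy, $I$ for mutual information, and $D(Q\|P)=\sum_xQ(x)\log\frac{Q(x)}{P(x)}$ for relative entropy. We use the following textbook facts about finitely valued random variables [12, Chapter 2].

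- Relative entropy is nonnegative, and additive over product distributions.
- $I(X;Y)=H(X)-H(X\mid Y)=\sum_x\Pr[X=x]\,D(P_{Y\mid X=x}\|P_Y)$. This is at most $\log k$ if $Y$ takes at most $k$ values.
- $H(X_1,\dots,X_s\mid Y)\le\sum_jH(X_j\mid Y)$.

## 3 Lower Bounds Through a Random Election

### 3.1 Setup

Fix a rule $f$, and put $C=\mathrm{C}(f)$ and $d=\mathrm{dist}(f)\ge 1$. We may assume that both are finite. Let $t$ and $s$ be positive integers with $ts\le m/2$. Generate an election with $t$ voters as follows.

1. Choose $a\in A$ uniformly. Then choose sets $B_1,\dots,B_t\subseteq A$ of size $s$, uniformly subject to all containing $a$ and being otherwise pairwise disjoint.
2. Independently for each voter $i$, choose a uniformly random subset $S_i\subseteq B_i$.
3. Give voter $i$ value $1/s$ for each member of $S_i$, and spread her remaining value evenly over all of $A$:
$$
v_i(b)=\frac{\mathbf{1}[b\in S_i]}{s}+\frac{1-|S_i|/s}{m}.
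$$

Draw $q\sim\Pi_f$ independently of this election, and define

$$
K=|\{i:a\in S_i\}|,
\qquad
p=\Gamma_f(q,\vec\rho)(a).
$$

Thus $K$ is binomial with parameters $t$ and $1/2$. The random variable $p\in[0,1]$ is the weight that the rule's output distribution puts on $a$.

Only $a$ can belong to more than one $S_i$, so a rule with low distortion must give it some weight.

**Lemma 1.** *For every outcome of steps 1–3, we have $t\,\mathbb{E}_q[p]\ge K/d-2$.*

*Proof.* For every $b\in A$,

$$
s\cdot\mathrm{sw}(b)=|\{i:b\in S_i\}|+\beta,
\qquad\text{where }\ \beta=\sum_i\frac{s-|S_i|}{m}\in[0,1].
\tag{1}
$$

Hence $K\le s\cdot\mathrm{sw}(a)\le t+1$, while $s\cdot\mathrm{sw}(b)\le2$ for $b\ne a$. The rule elects $a$ with probability $\mathbb{E}_q[p]$, so the definition of distortion gives

$$
K/d\le s\cdot\mathbb{E}[\mathrm{sw}(\hat a)]\le t\,\mathbb{E}_q[p]+2. \qquad\square
$$

### 3.2 Short Ballots Hide the Popular Alternative

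First consider one voter. If her response is short, then excluding a typical alternative from her set barely changes its distribution.

**Lemma 2.** *Let $S$ be a uniformly random subset of a set $B$ of size $s$, and let $\rho$ be a function of $S$ with at most $k$ values. Then*

$$
\sum_{b\in B}D(P_{\rho\mid b\notin S}\,\|\,P_\rho)\le2\log k.
$$

*Proof.* Let $X_b=\mathbf{1}[b\in S]$. Since $X_b$ is a fair bit, $I(X_b;\rho)$ is the average of two nonnegative relative entropies, one of which is $D(P_{\rho\mid b\notin S}\|P_\rho)$. Therefore

$$
\begin{aligned}
\frac12\sum_{b\in B}D(P_{\rho\mid b\notin S}\,\|\,P_\rho)
&\le\sum_{b\in B}I(X_b;\rho)=s-\sum_{b\in B}H(X_b\mid\rho)\\
&\le H(S)-H(S\mid\rho)\le\log k. \qquad\square
\end{aligned}
$$

We now compare the election with the same election conditioned on $K=0$, in which the rule can only guess $a$. This event has probability $2^{-t}$, yet Lemma 2 shows that conditioning on it changes the responses by at most $2tC/s$ in expected relative entropy.

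**Lemma 3.** *For every $\lambda\ge0$,*

$$
-\log\mathbb{E}\big[2^{-\lambda p}\big]\le\frac{2\lambda}{m}+\frac{2tC}{s}.
$$

*Proof.* Condition on $K=0$ and on $q,S_1,\dots,S_t$. This fixes the rule's output distribution. The construction is invariant under permutations of $A$, so $a$ is uniform on $A\setminus\bigcup_iS_i$, a set of size at least $m-ts\ge m/2$. Hence

$$
\mathbb{E}[p\mid K=0]\le 2/m.
\tag{2}
$$

Next, let $W=(q,a,B_1,\dots,B_t)$. Given $W$, let $P_i$ be the distribution of $\rho_i$, and let $Q_i$ be its distribution conditioned further on $a\notin S_i$. The sets $S_i$ are independent given $W$. So $\vec\rho$ has distribution $P=\prod_iP_i$ given $W$, and distribution $Q=\prod_iQ_i$ given $W$ and $K=0$.

The pair $(P_i,Q_i)$ depends only on $(q,B_i,a)$. Given $q$ and $B_i$, the alternative $a$ is uniform on $B_i$, again by symmetry. Lemma 2 therefore gives $\mathbb{E}[D(Q_i\|P_i)\mid q,B_i]\le(2/s)\log k(q)$. Averaging and summing over voters,

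$$
\mathbb{E}_W[D(Q\|P)]\le 2tC/s.
\tag{3}
$$

Finally, $p$ is a function of $(W,\vec\rho)$. Also, conditioning on $K=0$ leaves the distribution of $W$ unchanged, because $\Pr[K=0\mid W]=2^{-t}$. Discarding responses outside the support of $Q$ and applying Jensen's inequality, we get

$$
\mathbb{E}\big[2^{-\lambda p}\big]
\ \ge\ \mathbb{E}_W\,\mathbb{E}_{\vec\rho\sim Q}\Big[2^{-\lambda p-\log(Q(\vec\rho)/P(\vec\rho))}\Big]
\ \ge\ 2^{-\lambda\,\mathbb{E}[p\mid K=0]-\mathbb{E}_W[D(Q\|P)]}.
$$

Substituting (2) and (3) completes the proof. $\square$

### 3.3 Lower Bounds for Voting Rules

The two kinds of elicitation differ in what Lemma 1 provides. For a random query, it bounds $p$ from below on average. For a fixed query, it bounds $p$ in every outcome, which lets us use a much larger $\lambda$.

**Theorem 1.** *Every voting rule $f$ with $\mathrm{dist}(f)=d<m$ satisfies*

$$
\mathrm{C}(f)\ge\frac{m-d}{20000\,d^3}.
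$$

*If its elicitation is deterministic, then*

$$
\mathrm{C}(f)\ge\frac{m}{880\,d}.
$$

*Proof.* Suppose first that $m\ge22d$. Take $t=\lceil10d\rceil$ and $s=\lfloor m/(2t)\rfloor$. Then $10d\le t\le11d$ and $m/(2t)\ge1$, so $s\ge m/(4t)\ge m/(44d)$.

*Deterministic elicitation:* Take $\lambda=td$. Lemma 1 gives $\lambda p\ge K-2d$ in every outcome, so

$$
\mathbb{E}\big[2^{-\lambda p}\big]\le2^{2d}\,\mathbb{E}\big[2^{-K}\big]=2^{2d}(3/4)^t\le2^{2d-2t/5}.
$$

By Lemma 3, $2t/5-2d\le2td/m+2tC/s$. Dividing by $2t$,

$$
\frac Cs\ge\frac15-\frac dt-\frac dm\ge\frac15-\frac1{10}-\frac1{20}=\frac1{20}.
$$

Thus $C\ge m/(880d)$.

*Randomized elicitation:* Take $\lambda=1$. Averaging Lemma 1 and using $\mathbb{E}[K]=t/2$ gives

$$
\mathbb{E}[p]\ge\frac1{2d}-\frac2t\ge\frac3{10d}.
$$

We have $2^{-x}\le1-x/2$ on $[0,1]$ and $-\log(1-x)\ge x$ on $[0,1)$. Together with Lemma 3, these give

$$
\frac3{20d}\le\frac{\mathbb{E}[p]}2\le-\log\mathbb{E}\big[2^{-p}\big]\le\frac2m+\frac{2tC}s.
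$$

Since $2/m\le2/(20d)$, we conclude that $C\ge s/(40td)\ge m/(19360\,d^3)$.

*The remaining range:* Suppose that $d<m<22d$, and fix the number of voters. When $k(q)=1$, the winner does not depend on the valuations. So there is an alternative $b$ with $\Pr[k(q)=1\text{ and }\hat a=b]\le1/m$ on every profile. If every voter has value $1$ for $b$, then

$$
\frac1d\le\Pr[\hat a=b]\le\frac1m+\Pr[k(q)\ge2]\le\frac1m+C.
$$

Hence $C\ge(m-d)/(md)\ge(m-d)/(22d^3)$. With deterministic elicitation, $C>0$ implies $C\ge1>m/(22d)$. $\square$

We make two observations about the scope of the theorem.

- **The range of $d$.** For any fixed $\varepsilon>0$ and all $d\le(1-\varepsilon)m$, Theorem 1 gives both bounds of [2, Theorem 6]. A restriction of this kind is implicit there, since choosing a winner uniformly has distortion $m$ and uses no communication. Moreover, one can run a rule of smaller distortion with a tiny probability, and otherwise choose uniformly. This gives distortion below $m$ with arbitrarily small expected communication, so $m-d$ cannot be replaced by $m$ throughout the range $d<m$.

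- **The number of voters.** The proof works for any prescribed $n\ge\lceil10d\rceil$. Make $c=\lfloor n/t\rfloor$ copies of each of the $t$ voters, and give the remaining voters the uniform valuation. Then (1) holds for $(s/c)\,\mathrm{sw}(b)$ with some $0\le\beta\le2ts/m\le1$. All responses are determined by $q$ and the original $t$ responses, so the rest of the proof is unchanged.

## 4 Discussion

The proof explains the factor of $d^2$ between the two bounds. A randomized query needs to expose the popular alternative only with probability about $1/d$, which requires relative entropy $\Omega(1/d)$. A deterministic query must work even on exponentially unlikely profiles, which requires relative entropy $\Omega(d)$. In both cases, the ballots supply at most $2tC/s=O(Cd^2/m)$.

The argument is short because the responses are independent given $W$. It therefore does not reprove the set-disjointness bounds of [3, 4, 6], which allow interaction. Nor does it address extensions of the voting model in which queries depend on other voters' responses. *Is there an equally short proof for adaptive elicitation?*

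## References

[1] A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. In *Cooperative Information Agents (CIA)*, 2006.

[2] D. Mandal, A. D. Procaccia, N. Shah, and D. P. Woodruff. Efficient and thrifty voting by any means necessary. In *NeurIPS*, 2019.

[3] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. In *STACS*, 2009.

[4] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

[5] D. Mandal, N. Shah, and D. P. Woodruff. Optimal communication-distortion tradeoff in voting. In *EC*, 2020.

[6] A. Kamath, E. Price, and D. P. Woodruff. A simple proof of a new set disjointness with applications to data streams. In *CCC*, 2021. arXiv:2105.11338.

[7] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2):385–390, 1992.

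[8] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. Information theory methods in communication complexity. In *CCC*, 2002.

[9] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4):702–732, 2004.

[10] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28(1):1–47, 1975.

[11] U. Bhaskar, G. Kumar, and S. Pyne. Near optimal bounds on distortion with probabilistic cardinal information. arXiv:2612.18390, 2026.

[12] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.
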